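# HOW MUCH CAN GATE LEARNING BUY? OPTIMAL MARGINS OF NEURAL PATH KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The neural path kernel of a ReLU network is built from its gates, which can be learnt. Lower bounds for fixed kernels therefore do not apply to it. We bound its margin over *all* hard gates of a fully connected network of width $W$ and depth $D$, including gates chosen with full knowledge of the target. For fixed $W$ and $\gamma$, the largest number of activation regions on which a predictor reaches margin $\gamma$ is $\Theta(D^{\lfloor r\rfloor})$, where $r=\ln(1/\gamma^2)/\ln\frac{W}{W-1}$. We then consider uniform inputs and require the margin on three quarters of them. For targets computed by ReLU networks of width $w$ and depth $L\ge10\ln(3w)$, the best gates of width $W\ge 2w$ and depth $L+1$ have worst-case margin $\exp(-\Theta(wL/W))$, up to constant factors. Extra depth reduces the exponent by at most a logarithmic factor when $w\ge5$ and $L\ge 10\log_2(48w)$. In contrast, with skip connections scaled by $L^{-1/2}$, gates of width $2w$ with constant margin always exist.

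## 1 INTRODUCTION

A standard way to separate deep networks from kernel methods is to fix a kernel and then find a target that is hard for it. Such arguments leave open the possibility that deep learning is kernel learning with a kernel adapted to the target.

The *neural path* framework of Lakshminarayanan and Singh (2020) makes this possibility concrete. A feature network supplies the on/off states of its ReLUs as gates to a separate value network. At infinite width and random initialisation, the tangent kernel of the value network is a multiple of the *neural path kernel* (NPK). The paper *Deep Learning is Composite Kernel Learning* (henceforth CKL) shows that the NPK is a product of layer-wise kernels for fully connected networks, and a sum of such products for residual networks (ResNets). It credits the success of deep learning to this structure together with gate learning, and argues that the weights can be discarded once the gates are known.

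This account raises three questions: i) **limit:** how good can the kernel become if gate learning is perfect? ii) **size:** are gates of the same size as the target network enough? iii) **architecture:** is a learnt sum of products better than a learnt product? A lower bound here cannot rest on the kernel's ignorance of the target, since the feature network may compute the label and store it in a gate. Our argument has three steps.

**Step 1:** In a product kernel, each gate on which two inputs differ reduces their similarity by a fixed factor. The gates used to *compute* the label thus dilute the gate that *stores* it.

**Step 2:** The gate patterns on which a predictor has a large margin must therefore be close to one another on average. An extremal argument bounds their number.

**Step 3:** A feature network that reads one digit of its input for each gate it switches off attains this bound.

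### 1.1 CONTRIBUTIONS IN THIS WORK

Throughout, gates are hard, inputs are uniform on a cube, and the margin for a target must hold on three quarters of the inputs. Our constructions use biases and the 'all-ones' input mode of CKL. The impossibility results hold in both input modes.

• **Exact Limits:** Consider fully connected gates of fixed width $W\ge2$ and depth $D\to\infty$.

1. The maximal number of regions with margin $\gamma$ grows polynomially in $D$, and we find the degree (Theorem 5.1).

2. For a square wave with $\lfloor D^\alpha\rfloor$ sign changes, where $\alpha>0$ is not an integer, the optimal squared margin converges to $\frac12(1-\frac1W)^{\lceil\alpha\rceil}$ (Theorem 5.2).

• **Product versus Sum of Products:** Consider targets computed by networks of width $w$ and depth $L$, with $L$ at least a suitable multiple of $\log w$.

1. At depth $L+1$, the width needed for constant margin is $\Theta(wL)$ in the worst case. For $w\ge5$, it remains $\Omega(wL/\log L)$ at any depth polynomial in $L$ (Theorem 5.3).

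2. A ResNet with residual scale $L^{-1/2}$ needs only width $2w$ (Theorem 5.4).

**Message:** To retain a constant margin, a product kernel may need about as many gates in *each layer* as the target network has in *total*, however well the gates are learnt. Scaled skip connections remove this obstruction.

**Organisation:** Section 2 describes the networks and targets. Section 3 defines the margin. Section 4 counts gate patterns. Section 5 states the main results, and Section 6 applies them to training. All proofs are in the Appendix.

## 2 ARCHITECTURES AND TARGETS

We write $[n]=\{1,\dots,n\}$. The input $x$ is uniform on $[0,1]^k$, and *depth* means the number of hidden layers. Weights and biases are arbitrary real numbers. Allowing biases only strengthens the impossibility results.

**Fully Connected:** The feature network has depth $D$ and $W\ge2$ ReLUs per layer. A gate is on (equal to $1$) if its pre-activation is positive, and off (equal to $0$) otherwise. The gates of layer $l$ form $G_l(x)\in\{0,1\}^W$, and $G(x)=(G_1(x),\dots,G_D(x))$ is the *pattern* of $x$. The inputs with a given pattern form a convex set, called a *region*. We put
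$$\rho=1-1/W.$$

**ResNet:** There are $b+2$ blocks of width $W$. Blocks $0,\dots,b$ have two ReLU layers each, and
$$z_0=\mathrm{Block}_0(x),\qquad z_j=z_{j-1}+\tau\,\mathrm{Block}_j(z_{j-1}),\quad j\in[b].$$
The last block applies one ReLU layer and the output layer to $z_b$. We use the residual scale $\tau=b^{-1/2}$.

**Definition 2.1** (Targets). *A $(w,L)$-target is a function $y=\operatorname{sign}f$, where $f$ is computed by a fully connected ReLU network of width at most $w$ and depth $L$ on $[0,1]^k$, with $k\le w$ and $f\neq0$ almost everywhere. For an integer $F\ge1$, the square wave on $[0,1]$ is $y_F(x)=\operatorname{sign}\cos(\pi Fx)$.*

## 3 NEURAL PATH FRAMEWORK WITH OPTIMAL GATES

Let $\xi(x)$ be the input to the value network. It equals $1$ in the 'all-ones' mode, and $x$ or $(x,1)$ in the 'standard' mode.

**Definition 3.1** (Product Kernel; CKL, Lemma 4.1). *The neural path feature and the NPK of a fully connected network are*
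$$\phi(x)=\xi(x)\otimes G_1(x)\otimes\cdots\otimes G_D(x),\qquad H(x,x')=\langle\xi(x),\xi(x')\rangle\prod_{l=1}^D\langle G_l(x),G_l(x')\rangle .$$

**Definition 3.2** (Sum of Products Kernel; CKL, Theorem 5.1). *For $J\subseteq[b]$, let $H^J$ be the product kernel formed from the $2|J|+3$ hidden layers of the first block, the last block and the blocks in $J$. With $\sigma=c_{\rm scale}/\sqrt W$ and $c_{\rm scale}>0$, put*
$$K^{\rm res}=\sum_{J\subseteq[b]}\beta_JH^J,\qquad \beta_J=2(|J|+2)\,\sigma^{2(2|J|+3)}\tau^{2|J|}.$$
*Its feature map $\phi$ concatenates the feature maps of the $H^J$, scaled by $\sqrt{\beta_J}$.*

**Definition 3.3** (Margin). *A feature map attains margin $\gamma>0$ on $y$ if some $v$ with $\|v\|\le1$ satisfies*
$$\Pr\big[\,y(x)\langle v,\phi(x)\rangle\ge\gamma\|\phi(x)\|>0\,\big]\ge\tfrac34 .$$
*Let $\gamma_*(y;W,D)$ be the supremum of the margins attained by fully connected feature networks of width $W$ and depth $D$, in either input mode. It is $0$ if no margin is attained.*

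**Remark:** The vector $v$ ranges over the whole path space and need not factor into weights. The margin is unchanged by rescaling or normalising the kernel, by permuting the layers, and by repeating every gate equally often. Repetition is how Lakshminarayanan and Singh (2020) attach an infinitely wide value network to finitely many gates, so our bounds apply to that limit. Adding units that are always off, or final layers that are always on, shows that $\gamma_*$ is non-decreasing in $W$ and $D$.

## 4 NEURAL PATH KERNEL: COUNTING CONFIDENT PATTERNS

In this section the feature network is fully connected, and $h$ denotes Hamming distance. We first bound the number of patterns on which a predictor is confident. We then relate this number to classification, and give the matching construction.

**Definition 4.1.** *For $\|v\|\le1$, the set of confident patterns is*
$$S_\gamma(v)=\{G(x):|\langle v,\phi(x)\rangle|\ge\gamma\|\phi(x)\|>0\}.$$
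*For real $j\ge0$, let $V(j)$ be the largest number of patterns $G(x)$ in a Hamming ball of radius $j$, over all centres in $\{0,1\}^{WD}$.*

**Lemma 4.1** (Locality). *For all $x,x'$, we have $|H(x,x')|\le\rho^{h(G(x),G(x'))/2}\,\|\phi(x)\|\,\|\phi(x')\|$.*

**Lemma 4.2** (Counting). *For $\gamma\in(0,1]$, put*
$$r=\frac{\ln(1/\gamma^2)}{\ln(1/\rho)},\qquad a=\ln\frac2{\gamma^2},\qquad R=2Wa.$$
*For every $\|v\|\le1$:*

*(i) $|S_\gamma(v)|\le e^a\,V(R)$.*

*(ii) $|S_\gamma(v)|\le e^a(R+1)K^R\;V\!\big(\frac{K}{K-2}\,r\big)$ for every $K>2$.*

Part (ii) reduces the radius to essentially $r$, which is what makes the exponents exact.

**Lemma 4.3** (Volume). *(i) $V(j)\le(eWD/j)^j$ for $0<j\le WD$.*

*(ii) If $k=1$, then $V(j)\le u^{-j}\big(\frac{1+u}{1-u}\big)^D$ for all $j\ge0$ and $u\in(0,1)$.*

**Lemma 4.4** (Convex Pieces). *Suppose that $\phi$ attains margin $\gamma$ on $y$. Then there are a vector $v'$ with $\|v'\|\le1$ and a classifier $\hat y$ with $\Pr[\hat y=y]\ge\frac34$, one of whose two classes is a disjoint union of $M\le|S_{\sqrt2\gamma}(v')|$ convex sets. If $y=y_F$, then $M\ge F/4$.*

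**Lemma 4.5** (One Gate per Digit). *Let $m,B\ge1$ be integers and $W\ge2$. In the all-ones mode:*

*(i) If $D\ge mB$, some feature network and unit vector $v$ have $|S_{\rho^{m/2}}(v)|\ge B^m$.*

*(ii) If $D\ge mB+1$ and $F\le B^m$, some feature network attains margin $\sqrt{\rho^m/2}$ on $y_F$.*

## 5 MAIN THEORETICAL RESULTS

We begin with the exact limits of the product kernel, and then compare the two architectures.

**Theorem 5.1** (Confident Regions). *Fix $W\ge2$ and $\gamma\in(0,1)$, and let $r=\ln(1/\gamma^2)/\ln\frac W{W-1}$. As $D\to\infty$, the maximum of $|S_\gamma(v)|$ over fully connected feature networks, input modes and $\|v\|\le1$ is*
$$\Theta\big(D^{\lfloor r\rfloor}\big).$$
*The implied constants depend only on $W$ and $\gamma$, and not on the input dimension.*

**Theorem 5.2** (Optimal Margin for Square Waves).

*(i) Fix $W\ge2$ and a non-integer $\alpha>0$, and let $F=\lfloor D^\alpha\rfloor$. Then*
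$$\lim_{D\to\infty}\gamma_*(y_F;W,D)^2=\frac12\Big(1-\frac1W\Big)^{\lceil\alpha\rceil}.$$

*(ii) Let $m=\ln F/\ln(D/\ln F)$. Along any sequence with $W,F\ge2$, $D/\ln F\to\infty$ and $m/W\to\infty$,*
$$\gamma_*(y_F;W,D)^2=\Big(1-\frac1W\Big)^{(1+o(1))m}.$$

**Theorem 5.3** (Width Needed by a Product Kernel).

*(i) For every $(w,L)$-target $y$, all $W\ge2w$ and all $D\ge L+1$,*
$$\gamma_*(y;W,D)^2\ge\tfrac12\,4^{-wL/W}.$$

*(ii) Let $w\ge2$ and $L\ge10\ln(3w)$. Then $y=y_{w^L}$ is a $(w,L)$-target, and for all $W\ge w$,*
$$\gamma_*(y;W,L+1)^2\le2\exp\Big(-\frac{wL}{100\,W}\Big).$$

*(iii) Let $w\ge5$ and $L\ge10\log_2(48w)$. There is a $(w,L)$-target $y$ such that, for all $W\ge w$ and $D\ge L$,*
$$\gamma_*(y;W,D)^2\le2\exp\Big(-\frac{wL}{4000\,W\ln(eWD/(wL))}\Big).$$

**Theorem 5.4** (Skip Connections). *For every $(w,L)$-target, there is a ResNet feature network of width $2w$ with $b=L$ and $\tau=L^{-1/2}$ whose kernel $K^{\rm res}$, in the all-ones mode, attains a margin $\gamma$ with*
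$$\gamma^2=\frac{e^{-\kappa}}{2+\kappa},\qquad\kappa=c_{\rm scale}^4 .$$

• **Depth:** A network of fixed width can have exponentially many regions in its depth. By Theorem 5.1, its NPK can reach a fixed margin on only polynomially many. Each further factor of $D$ costs a factor $1-1/W$ in squared margin. For instance, at $W=2$ and $F=\lfloor D^{5/2}\rfloor$, the optimal margin tends to $1/4$.

• **Gates of the same size:** For the target in Theorem 5.3(iii), every feature network with $W=O(w)$ and $D=O(L)$ has margin $e^{-\Omega(L)}$. This covers the gates of the target network itself, and the outcome of any procedure for learning hard gates of that size.

• **Separation:** On the same target, a ResNet of width $2w$ and depth $2L+3$ attains $\gamma^2=1/(3e)$ when $c_{\rm scale}=1$. The two composite kernels of CKL are thus exponentially far apart at equal width and depth, after both have been optimised over their gates.

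## 6 CONSEQUENCES FOR TRAINING

The margin controls the time needed to relearn the weights in the kernel regime. Let $H_{\max}=\sup_x\|\phi(x)\|^2$, and consider stochastic gradient descent (SGD) on the squared loss:
$$v_0=0,\qquad v_{t+1}=v_t+\eta\big(y(x_t)-\langle v_t,\phi(x_t)\rangle\big)\phi(x_t),\qquad 0<\eta\le1/H_{\max}.$$

**Proposition 6.1.** *(i) Take any fully connected gates of width $W$ and depth $D$, and any sequence of examples. If $\mathbb E_x(y(x)-\langle v_T,\phi(x)\rangle)^2\le\frac1{16}$, then*
$$T\ge\frac1{4\gamma_*(y;W,D)^2}.$$

*(ii) Let $\varepsilon>0$. The gates in Lemma 4.5(ii), Theorem 5.3(i) and Theorem 5.4 can be chosen so that the following holds, with $\gamma$ the margin guaranteed there. With $\eta=1/H_{\max}$ and independent uniform examples, the average of $v_0,\dots,v_{T-1}$ has expected squared error at most $2/(\gamma^2T)+\varepsilon$.*

• **Result Discussion:**

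1. *Training time:* On the target of Theorem 5.3(iii), SGD needs $e^{\Omega(L)}$ steps with any product kernel of width $O(w)$ and depth $O(L)$. With a suitable ResNet kernel of that size and $c_{\rm scale}=1$, it needs $O(1)$ steps. The lower bound holds even if the gates were fitted to the same examples.

2. *What is bounded:* The results concern margin and SGD time for the squared loss. They cannot extend to the sign of an unconstrained predictor, because the gates in Theorem 5.3(i) give the correct sign however small their margin. We make no claim about exact ridgeless interpolation, soft gates, or value networks outside the kernel regime.

3. *Existence of gates:* The positive results show that good gates exist. They do not show that training finds them, and Lemma 4.5 uses large weights.

4. *Shallow networks:* The obstruction appears at large depth. It does not conflict with the experiments of CKL on networks with a few layers.

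## 7 RELATED AND FUTURE WORK

The kernels studied here are due to Lakshminarayanan and Singh (2020; 2021) and CKL. Fiat et al. (2019) studied decoupled gates with one hidden layer. Dwaraknath et al. (2023) showed that training a two-layer gated network amounts to learning an optimal weighted combination of mask kernels. We optimise over the deep feature network that generates the masks, and ask how the optimum depends on its size. The closest precedent for Step 1 is Li and Sompolinsky (2022), who observed that a product kernel with random gates flattens with depth.

Separations between networks and kernels, such as those of Allen-Zhu and Li (2019) and Daniely and Malach (2020), fix the kernel before the target. Closest to our examples, Ganguli and Constantinescu (2026) give an $\Omega(4^L)$ lower bound for the standard neural tangent kernel on the depth-$L$ sawtooth. Our bounds hold after the kernel has been adapted to the target, and come with matching constructions. We are not aware of earlier bounds of this kind for the NPK. Hanin and Rolnick (2019) bound the expected number of regions under assumptions on the distribution of the parameters, whereas Theorem 5.1 is a worst-case count of confident regions.

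Several tools are borrowed. The sawtooth and the piece-counting argument follow Telgarsky (2016), and the squaring network is due to Yarotsky (2017). Oscillating radial targets appear in Eldan and Shamir (2016). Lemma 4.2 is related to the diameter theorem of Kleitman (1966) and its average-distance version by Ahlswede and Althöfer (1994). Its proof passes to a spread subfamily, as in Alweiss et al. (2021). Lemma 4.5 adapts digit extraction (Bartlett et al., 2019) so that only one gate switches per digit. The scale $b^{-1/2}$ is that of Hayou et al. (2021), and Proposition 6.1 uses the potential argument of Cesa-Bianchi et al. (1996). Two questions remain.

1. *The logarithm:* Theorem 5.2(ii) shows that extra depth does reduce the exponent by a logarithmic factor for square waves. We do not know whether it does so for every $(w,L)$-target.

2. *Other composite kernels:* The optimal margin is open for convolution with pooling, and for ResNets with a constant residual scale.

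## 8 CONCLUSION

We bounded what the learning of hard gates can achieve in the neural path framework. In a product kernel, every gate that switches costs margin. This determines the growth rate of the number of confident regions and the asymptotically optimal margin for square waves. For deep targets, it also forces the width to be close to the total size of the target network in the worst case. With scaled skip connections, a sum of products kernel keeps a constant margin at twice the width of the target.

## APPENDIX A: PROOFS FOR SECTION 4

We write $t_+=\max(t,0)$. A *label layer* for a scalar $f$ has the two units $f_+$ and $(-f)_+$, with all other units off. Put $e=(1,-1,0,\dots,0)/\sqrt2$ when $e$ denotes a vector. The gate vector of a label layer has norm at most $1$, and its inner product with $e$ is $\operatorname{sign}(f)/\sqrt2$. A *copy layer* has all its gates on, and passes a bounded scalar forward after adding a large constant.

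**Proof of Lemma 4.1.** We may assume that both features are non-zero. In a given layer, let $n$ gates be on for both inputs, $p$ for $x$ only, and $p'$ for $x'$ only. The squared cosine between the two gate vectors is
$$\Big(1-\frac p{n+p}\Big)\Big(1-\frac{p'}{n+p'}\Big)\le\Big(1-\frac pW\Big)\Big(1-\frac{p'}W\Big)\le\rho^{p+p'},$$
by Bernoulli's inequality. Multiply over the layers, and bound the squared cosine between $\xi(x)$ and $\xi(x')$ by $1$. ∎

**Proof of Lemma 4.2.** Let $S=S_\gamma(v)$ be non-empty. For each $g\in S$, choose an input $x$ witnessing $g\in S$ and a sign so that $\psi_g=\pm\phi(x)/\|\phi(x)\|$ has $\langle v,\psi_g\rangle\ge\gamma$. Let $g,g'$ be independent and uniform in any non-empty subset of $S$. Cauchy–Schwarz and Lemma 4.1 give
$$\gamma^2\le\|\mathbb E\psi_g\|^2\le\mathbb E\,\rho^{h(g,g')/2}.\tag{1}$$

(i) Apply (1) to $S$ itself. If $h>R$, then $\rho^{h/2}\le e^{-h/(2W)}<\gamma^2/2$. Hence $\Pr[h(g,g')\le R]\ge\gamma^2/2=e^{-a}$. So some $g_0$ has at least $e^{-a}|S|$ members of $S$ within distance $R$, which proves (i).

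(ii) For some integer $j\le R$, at least $e^{-a}|S|/(R+1)$ members of $S$ are at distance exactly $j$ from $g_0$. Identify each with the set of coordinates where it differs from $g_0$. This gives a family $\mathcal F$ of $j$-element sets with
$$|S|\le e^a(R+1)|\mathcal F|.$$

Write $\mathcal F_C=\{A\in\mathcal F:C\subseteq A\}$. Choose $C$ maximal under inclusion subject to $|\mathcal F_C|\ge K^{-|C|}|\mathcal F|$. The empty set satisfies this condition, so $C$ exists, and $|C|\le j$. By maximality, a uniform $A'\in\mathcal F_C$ satisfies
$$\Pr[U\subseteq A']\le K^{-|U|}\quad\text{for every }U\text{ disjoint from }C.$$

Put $s=j-|C|$. Two members $A,A'$ of $\mathcal F_C$ are at distance $2s-2|(A\cap A')\setminus C|$. Since $\rho^{-1}=1+\frac1{W-1}$, for each fixed $A$ we have
$$\mathbb E_{A'}\,\rho^{h(A,A')/2}=\rho^s\sum_{U\subseteq A\setminus C}\frac{\Pr[U\subseteq A']}{(W-1)^{|U|}}\le\rho^s\Big(1+\frac1{K(W-1)}\Big)^s\le\rho^{s(1-2/K)}.$$
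The last step uses $\frac1{W-1}\le\frac2W\le2\ln\frac1\rho$. Applying (1) to $\mathcal F_C$ gives $\rho^r=\gamma^2\le\rho^{s(1-2/K)}$, so $s\le rK/(K-2)$.

All patterns in $\mathcal F_C$ are at distance $s$ from the vector obtained by flipping $g_0$ on $C$. Therefore $|\mathcal F|\le K^R|\mathcal F_C|\le K^RV(s)$, which proves (ii). ∎

**Proof of Lemma 4.3.** (i) With $N=WD$, we have $\sum_{i\le j}\binom Ni\le(N/j)^j(1+j/N)^N\le(eN/j)^j$.

(ii) Fix a centre $z=(z_1,\dots,z_D)$, and fix the gates of the first $l-1$ layers. The corresponding inputs form an interval on which the pre-activations of layer $l$ are affine. Each gate of layer $l$ therefore switches at most once along this interval. Its successive distinct gate vectors $p_1,p_2,\dots$ thus satisfy $h(p_i,p_{i'})\ge|i-i'|$. By the triangle inequality, at most $2s+1$ of them are within distance $s$ of $z_l$. Hence
$$\sum_iu^{h(p_i,z_l)}=(1-u)\sum_{s\ge0}u^s\,\big|\{i:h(p_i,z_l)\le s\}\big|\le(1-u)\sum_{s\ge0}(2s+1)u^s=\frac{1+u}{1-u}.$$
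Summing over the layers from last to first gives $\sum_gu^{h(g,z)}\le(\frac{1+u}{1-u})^D$, where $g$ ranges over the patterns that occur. Each pattern within distance $j$ of $z$ contributes at least $u^j$. ∎

**Proof of Lemma 4.4.** Let $v$ witness the margin, and split it into its positive and negative parts, $v=v^+-v^-$. After changing the signs of both $v$ and $y$ if necessary, we have $\|v^+\|^2\le\frac12$. Put $v'=\sqrt2v^+$ and
$$U=\{x:\langle v,\phi(x)\rangle\ge\gamma\|\phi(x)\|,\ \langle v,\phi(x)\rangle>0\}.$$
Let $\hat y=1$ on $U$ and $\hat y=-1$ elsewhere. Then $\hat y=y$ on the event in Definition 3.3.

The map $\phi$ is affine on each region, so $U$ meets each region in a convex set. The coordinates of $\phi$ are non-negative, so $\langle v',\phi\rangle\ge\sqrt2\gamma\|\phi\|>0$ on $U$. Thus $U$ meets at most $|S_{\sqrt2\gamma}(v')|$ regions.

For any target $\tilde y$ with values $\pm1$ almost everywhere,
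$$\Pr[\hat y=\tilde y]=\Pr[\tilde y=-1]+\int_U\tilde y\ \le\ \frac12+\frac12\Big|\int\tilde y\Big|+\Big|\int_U\tilde y\Big|.\tag{2}$$
The function $y_F$ has mean zero, and its integral over any interval is at most $1/F$ in absolute value. So $\frac34\le\frac12+M/F$. ∎

**Proof of Lemma 4.5.** *One stage.* Fix $c>0$. Given $t\in[0,1]$, set $s=Bt$. For $j=B-1,B-2,\dots,0$ in turn, update
$$s\leftarrow\min\{s,\,c(j-s)\}=c(j-s)-\big(cj-(c+1)s\big)_+ .$$
If $-c\le s\le j+1$ before step $j$, then $-c\le s\le\frac{cj}{c+1}\le j$ after it. By induction, the final value $t'=-s/c$ lies in $[0,1]$.

Each step takes one layer. It has the *switch* $(cj-(c+1)s)_+$, the always-on unit $(s+c+1)_+$, and $W-2$ constant units that are on. The updated $s$ is an affine function of these units. A stage has two properties.

(a) At least one switch is off. Indeed, a switch that is on leaves $s$ unchanged. If all switches with $j\ge1$ are on, then $s\ge0$ at step $0$, and that switch is off.

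(b) Suppose that $Bt$ is not an integer, let $i=\lfloor Bt\rfloor$, and let $c$ be so large that $Bt<\frac{c(i+1)}{c+1}$. Then the switches $j>i$ are on. Switch $i$ is off and sets $s=-c(Bt-i)<0$, after which the remaining switches are on. So only switch $i$ is off, and $t'$ is the fractional part of $Bt$.

*Several stages.* Apply $m$ stages to $t_0\in[0,1]$, obtaining $t_m$. Add copy layers to reach depth $D'\ge mB$. Let $v$ be the tensor product of $D'$ copies of $(1,\dots,1)/\sqrt W$. If $n(x)$ switches are off, they lie in different layers, so
$$\langle v,\phi(x)\rangle=W^{D'/2}\rho^{\,n(x)},\qquad\|\phi(x)\|=W^{D'/2}\rho^{\,n(x)/2}.\tag{3}$$
By (a), $n(x)\ge m$ for every $x$. Suppose that $B^mt_0$ is not an integer. By (b), for all large $c$ we have $n(x)=m$, the positions of the off switches are the first $m$ base-$B$ digits of $t_0$, and $t_m$ is the fractional part of $B^mt_0$.

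(i) Take $D'=D$ and $t_0=x_1$. For large $c$, the values $t_0=(i-\frac12)/B^m$ with $i\in[B^m]$ give distinct patterns. By (3), each has margin $\rho^{m/2}$.

(ii) Take $D'=D-1$ and $t_0=(Fx/2+1/4)/B^m\in[0,1]$. Append a label layer for $\frac12-t_m$, and use $v\otimes e$. We have $\cos(\pi Fx)=\sin(2\pi B^mt_0)$. So, for all but finitely many $x$ and all sufficiently large $c$, we have $n(x)=m$ and $\operatorname{sign}(\frac12-t_m)=y_F(x)$. By dominated convergence, the probability of this event tends to $1$ as $c\to\infty$. On this event, (3) gives margin $\sqrt{\rho^m/2}$. ∎

## APPENDIX B: PROOFS FOR SECTION 5

**Proof of Theorem 5.1.** Choose $K$ so large that $rK/(K-2)<\lfloor r\rfloor+1$. In Lemma 4.2(ii), the factor $e^a(R+1)K^R$ depends only on $W$ and $\gamma$, and the remaining factor is $V(\lfloor r\rfloor)\le(WD+1)^{\lfloor r\rfloor}$.

Conversely, if $r\ge1$, apply Lemma 4.5(i) with $m=\lfloor r\rfloor$ and $B=\lfloor D/m\rfloor$, noting that $\rho^{m/2}\ge\gamma$. If $r<1$, a network with all gates on has one confident pattern. ∎

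**Proof of Theorem 5.2.** (i) Let $m=\lceil\alpha\rceil$ and $B=\lfloor(D-1)/m\rfloor$. Since $m>\alpha$, we have $B^m\ge F$ for large $D$. Lemma 4.5(ii) then gives $\gamma_*^2\ge\rho^m/2$.

Now fix any $\gamma$ with $\rho^m<2\gamma^2<\rho^{m-1}$. If margin $\gamma$ is attained, then Lemma 4.4 and Theorem 5.1, applied at margin $\sqrt2\gamma$, give $F=O(D^{m-1})$. This fails for large $D$ because $\alpha>m-1$. Letting $2\gamma^2$ decrease to $\rho^m$ proves (i).

(ii) Put $\Lambda=D/\ln F$. Then $\Lambda\to\infty$, $m\to\infty$, $\ln F=m\ln\Lambda$ and $D/m=\Lambda\ln\Lambda$.

Take $B=\lfloor\Lambda\rfloor$ and $m'=\lceil\ln F/\ln B\rceil=(1+o(1))m$. Then $m'B=O(D/\ln\Lambda)$, so Lemma 4.5(ii) eventually applies and gives $\gamma_*^2\ge\rho^{m'}/2$. This is $\rho^{(1+o(1))m}$, because $m\ln(1/\rho)\ge m/W\to\infty$.

For the converse, fix $\delta\in(0,1)$, and suppose that the margin given by $\gamma^2=\rho^{(1-\delta)m}$ is attained along a subsequence. In Lemma 4.2(ii), take $K=4/\delta$. Then
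$$\frac{rK}{K-2}=\frac{(1-\delta)m}{1-\delta/2}\le j:=(1-\delta/2)m.$$
Also $a\le\ln2+2m/W$, so both $a$ and $R$ are $O(m)$. Lemma 4.3(ii) with $u=j/(j+2D)$ gives
$$V(j)\le(1+2D/j)^j(1+j/D)^D\le(1+4\Lambda\ln\Lambda)^je^j.$$
Lemma 4.4 and the inclusion $S_{\sqrt2\gamma}\subseteq S_\gamma$ now yield
$$\ln(F/4)\le O_\delta(m)+j\ln(1+4\Lambda\ln\Lambda)=(1-\delta/2+o(1))\ln F,$$
a contradiction. ∎

**Proof of Theorem 5.3(i).** Add $W-w$ constant units that are on to each layer of the target network. Follow these with $D-L-1$ copy layers and a label layer for its output $f$. Use the all-ones mode.

Let $v$ be the tensor product of the normalised indicator vectors of the constant units in the first $L$ layers, the normalised all-ones vectors in the copy layers, and $e$. Then
$$\langle v,\phi(x)\rangle=\frac{\operatorname{sign}f(x)}{\sqrt2}\,(W-w)^{L/2}\,W^{(D-L-1)/2},\qquad\|\phi(x)\|^2\le W^{D-1}.$$
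The squared margin is at least $\frac12(1-w/W)^L$. Finally, $1-t\ge4^{-t}$ for $t\in[0,\frac12]$. ∎

For the next two proofs, let $Z_p(t)$ be the distance from $pt$ to the nearest even integer, where $p\ge1$ is an integer. Then $Z_p\circ Z_q=Z_{pq}$ and $\operatorname{sign}(\frac12-Z_p(t))=\operatorname{sign}\cos(\pi pt)$. On $[0,1]$, one layer of $p$ units computes $Z_p$:
$$Z_p(t)=p\,t_++2p\sum_{i=1}^{p-1}(-1)^i(t-i/p)_+ .$$

**Proof of Theorem 5.3(ii).** Composing $L$ copies of $Z_w$ shows that $y_{w^L}$ is a $(w,L)$-target. Suppose that margin $\gamma$ is attained, and let $a=\ln(2/\gamma^2)$.

Take $u=\frac{3w-4}{3w+4}$. Then $\frac{1+u}{1-u}=\frac{3w}4$ and $\ln\frac1u\le\frac8{3w-4}\le\frac8w$. Lemmas 4.4, 4.2(i) and 4.3(ii) give
$$\frac{w^L}4\le e^a\,e^{16Wa/w}\Big(\frac{3w}4\Big)^{L+1}.$$
Since $W\ge w$, it follows that
$$\frac{17Wa}w\ge L\ln\frac43-\ln(3w)\ge0.18L.$$
Hence $a\ge wL/(100W)$. ∎

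**Proof of Theorem 5.3(iii).** Let $k$ be the largest power of two with $2k+1\le w$. Put $\ell=\lfloor L/5\rfloor$ and $\lambda=4^\ell$. The hypotheses give
$$k\ge2,\qquad w/4\le k\le w/2,\qquad\ell\ge L/6,\qquad2^{\ell/2}\ge48k.\tag{4}$$
We construct a target close to $y^\circ(x)=\operatorname{sign}\cos(\pi\lambda\|x\|^2)$, and show that it needs many convex pieces.

*Step 1: the target.* Yarotsky (2017, proof of Proposition 2) shows that
$$q_n(t)=t-\sum_{i=1}^n4^{-i}Z_{2^i}(t)$$
is the piecewise linear interpolant of $t^2$ at the multiples of $2^{-n}$ in $[0,1]$. In particular, $q_n$ is strictly increasing, takes values in $[0,1]$, and satisfies $|q_n(t)-t^2|\le4^{-n-1}$.

Let $Q(x)=\sum_{j=1}^kq_{2\ell}(x_j)$. It is computed by $2\ell$ layers of width $2k+1$. Layer $i$ holds $Z_{2^{i-1}}(x_j)$ and $(Z_{2^{i-1}}(x_j)-\frac12)_+$ for each $j$, together with $\sum_jq_{i-1}(x_j)$. A further $\log_2(k\lambda)$ layers of width two compute $f=\frac12-Z_{k\lambda}(Q/k)$. The depth is $4\ell+\log_2k\le L$, and copy layers make it exactly $L$. Since $Q$ is strictly increasing in $x_1$, we have $f\ne0$ almost everywhere. Thus $y=\operatorname{sign}f=\operatorname{sign}\cos(\pi\lambda Q)$ is a $(w,L)$-target.

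*Step 2: $\Pr[y\ne y^\circ]\le\frac18$.* If $y(x)\neq y^\circ(x)$, then $\lambda\|x\|^2$ is within $\delta=k4^{-\ell-1}<10^{-6}$ of $\mathbb Z+\frac12$. Fix $x_2,\dots,x_k$. Then $\lambda x_1^2$ must lie in a union of intervals of length $2\delta$, repeated with period one.

The variable $\lambda x_1^2$ has a non-increasing density on $(0,\infty)$. The first interval that meets $(0,\infty)$ has mass at most $\sqrt{2\delta}$. Each later interval has at most $2\delta$ times the mass of the unit interval with the same right endpoint. These unit intervals do not overlap, so the total mass is at most $\sqrt{2\delta}+2\delta<\frac18$.

*Step 3: integrals over convex sets.* Along any line, $\|x\|^2=h_0+t^2$ for a constant $h_0$ and a suitable arc-length parameter $t$. For $t\ge0$, the sign changes $t_1<t_2<\cdots$ of $y^\circ$ satisfy $t_1^2\le1/\lambda$ and $t_{i+1}^2-t_i^2=1/\lambda$. The gaps $t_{i+1}-t_i$ therefore decrease and are at most $2^{-\ell}$. By the alternating series bound, $|\int_0^ty^\circ|\le2\cdot2^{-\ell}$. The same holds for $t\le0$, so the integral over any segment is at most $4\cdot2^{-\ell}$ in absolute value.

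Let $P\subseteq[0,1]^k$ be convex with positive volume. We may take it to be closed. Let $\Delta$ be its diameter, and let $A$ be the $(k-1)$-volume of its projection along a diameter. The chord length in this direction is a concave function on the projection, with maximum $\Delta$. Comparison with a cone gives $\operatorname{vol}P\ge\Delta A/k$. Also $\Delta\ge(\operatorname{vol}P)^{1/k}$. Integrating chord by chord,
$$\Big|\int_Py^\circ\Big|\le4\cdot2^{-\ell}A\le4k\,2^{-\ell}(\operatorname{vol}P)^{1-1/k}.\tag{5}$$

*Step 4: many pieces are needed.* Suppose that margin $\gamma$ is attained on $y$. Take $\hat y$ and its disjoint convex pieces $P_1,\dots,P_M$ from Lemma 4.4. By Step 2, $\Pr[\hat y=y^\circ]\ge\frac58$. By Hölder's inequality, $\sum_i(\operatorname{vol}P_i)^{1-1/k}\le M^{1/k}$. So (2), (5) and (4) give
$$\frac18\le2k\,2^{-\ell}\big(1+2M^{1/k}\big)\le\frac{2^{-\ell/2}}{24}\big(1+2M^{1/k}\big).$$
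Hence $M\ge2^{k\ell/2}$, and by (4), $\ln M\ge wL/100$.

*Step 5: counting.* Put $E=\ln(eWD/(wL))\ge1$ and $a=\ln(2/\gamma^2)$. Suppose that $a\le wL/(4000WE)$. Then $R=2Wa\le R':=wL/(2000E)\le WD$. Lemmas 4.2(i) and 4.3(i) give
$$\ln M\le a+R'\ln\frac{eWD}{R'}\le\frac{wL}{4000}+\frac{wL}{2000}\cdot\frac{E+\ln E+\ln2000}E<\frac{wL}{100}.$$
This contradicts Step 4. Hence $a>wL/(4000WE)$, as required. ∎

**Proof of Theorem 5.4.** Write the target network as $s_j=(A_js_{j-1}+c_j)_+$ for $j\in[L]$, where $s_0=(x,0,\dots,0)\in\mathbb R^w$. Split the residual state as $z_j=(p_j,p_j')\in\mathbb R^w\times\mathbb R^w$. We maintain $p_j-p_j'=s_j$.

Both layers of block $0$ output $(s_0+\mathbf 1,\mathbf 1)$, so all their gates are on. Both layers of block $j\in[L]$ output
$$\tau^{-1}\big((A_js_{j-1}+c_j)_+,\ (s_{j-1})_+\big).$$
Since $s_{j-1}\ge0$, we get $p_j-p_j'=s_{j-1}+s_j-s_{j-1}=s_j$. The hidden layer of the last block is a label layer for $f$, which is affine in $s_L$.

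Let $v$ be supported on the component $J=\emptyset$. There, let it be the tensor product of two normalised all-ones vectors and the vector $e$. Then
$$\langle v,\phi(x)\rangle=\operatorname{sign}f(x)\;W\sqrt{\beta_\emptyset/2}.$$
On the other hand, $H^J(x,x)\le W^{2|J|+2}$ and $\beta_J/\beta_\emptyset=(1+|J|/2)\big(\kappa/(bW^2)\big)^{|J|}$. Therefore
$$\|\phi(x)\|^2\le\beta_\emptyset W^2\sum_{i=0}^b\binom bi\Big(1+\frac i2\Big)\Big(\frac\kappa b\Big)^i\le\beta_\emptyset W^2\Big(1+\frac\kappa2\Big)e^\kappa,$$
where we used $\binom bi b^{-i}\le1/i!$. The squared margin is at least $e^{-\kappa}/(2+\kappa)$. ∎

## APPENDIX C: PROOF OF PROPOSITION 6.1

Write $y_t=y(x_t)$, $f_t=\langle v_t,\phi(x_t)\rangle$ and $d_t=y_t-f_t$.

(i) Since $\eta\|\phi(x_t)\|^2\le1$,
$$\|v_{t+1}\|^2-\|v_t\|^2\le\eta(2d_tf_t+d_t^2)=\eta(y_t^2-f_t^2)\le\eta.$$
So $\|v_T\|\,\|\phi(x)\|\le\sqrt T$ for every $x$. If the squared error is at most $\frac1{16}$, Markov's inequality gives $y(x)\langle v_T,\phi(x)\rangle\ge\frac12$ with probability at least $\frac34$. Thus $v_T/\|v_T\|$ witnesses margin $1/(2\sqrt T)$, and $\gamma_*\ge1/(2\sqrt T)$.

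(ii) Each of the three constructions provides a unit vector $v$ and a constant $A\ge\gamma\sqrt{H_{\max}}$ such that $|\langle v,\phi\rangle|\le A$ everywhere, and $\langle v,\phi\rangle=Ay$ outside a set of probability at most $\varepsilon/16$. For Lemma 4.5(ii), this follows from (3) and $n(x)\ge m$ on taking $c$ large. In the other two constructions, the exceptional set has probability zero.

Put $v^*=v/A$ and $d_t^*=y_t-\langle v^*,\phi(x_t)\rangle$. Then $\|v^*\|^2/\eta\le1/\gamma^2$ and $\mathbb E(d_t^*)^2\le\varepsilon/4$. Moreover,
$$\|v_{t+1}-v^*\|^2-\|v_t-v^*\|^2\le\eta\big(2d_td_t^*-d_t^2\big)\le\eta\big(2(d_t^*)^2-\tfrac12d_t^2\big).$$
Summing and taking expectations gives
$$\frac1T\sum_{t<T}\mathbb E\,d_t^2\le\frac2{\gamma^2T}+\varepsilon.$$
Since $x_t$ is independent of $v_t$, the term $\mathbb E\,d_t^2$ is the expected squared error of $v_t$. Convexity of the squared error gives the bound for the averaged iterate. ∎
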